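# THE SQUARED NORM OF A DENSITY OVER SPARSE BESOV BALLS: MINIMAX RATES AND ADAPTATION WITHOUT PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int p^2$ from an $n$-sample when the density $p$, not assumed bounded, lies in a ball of $B^s_{r,q}(\mathbb R^d)$ with $1\le r<2$ and $s>d/r-d/2$. For balls of large enough radius, and except for one value of $s$ for each $r$, we determine the minimax rate up to constants. Whenever this rate is not $n^{-1/2}$, it is slower than the white noise rate by a power of $n$. In one zone it contains a negative power of $\log n$. A single estimator attains all these rates, so the logarithmic penalty for adaptation, unavoidable in white noise, does not occur.

**Résumé.** Nous déterminons la vitesse minimax d'estimation de $\int p^2$ sur les boules de Besov de rayon assez grand, pour $1\le r<2$ et $s>d/r-d/2$, sauf pour une valeur de $s$ pour chaque $r$. La densité n'est pas supposée bornée. Un même estimateur atteint toutes ces vitesses.

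**AMS Subject Classification.** 62G05, 62G20, 62C20, 60E15.

*Keywords and phrases:* Quadratic functional, U-statistics, wavelets, adaptation, moment matching.

## 1. Introduction and main result

Let $\xi_1,\dots,\xi_n$ be independent with density $p$ on $\mathbb R^d$, and let $\theta(p)=\int p^2$. We denote by $\mathcal P=\mathcal P(s,r,q,R)$ the set of probability densities whose norm in the Besov space $B^s_{r,q}(\mathbb R^d)$ is at most $R$. We set

$$\gamma=\frac1r-\frac12,\qquad \alpha=\frac sd-\gamma,\qquad \mathcal R_n(\hat\theta,\mathcal P)=\sup_{p\in\mathcal P}\big(E(\hat\theta-\theta(p))^2\big)^{1/2}.$$

The usual estimator of $\theta$ is the U-statistic of order 2 obtained by projecting $p$ on an orthonormal basis. For $r=2$ and bounded densities, it attains the minimax rate

$$\max\big(n^{-1/2},\ n^{-4\alpha/(1+4\alpha)}\big)\tag{BR}$$

(see [1, 2, 12]). When $\alpha<1/4$ is unknown, a power of $\log n$ must be paid [7, 8, 13, 17].

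Bretagnolle [3] proved a deviation inequality for each wavelet level of this U-statistic. It applies to square integrable densities, bounded or not, and to as many as about $n^2$ cells. Its purpose was to carry over to the density model the adaptive theory developed by Laurent and Massart [14] in white noise.

That theory includes the sparse case $r<2$, where it was completed by Cai and Low. In our notation, the minimax rate in white noise is [4]

$$\max\big(n^{-1/2},\ n^{-(4\alpha+2\gamma)/(1+4\alpha+2\gamma)}\big).\tag{CL}$$

Moreover, when $4\alpha+2\gamma<1$, an estimator that improves on (CL) by a power of $n$ at the null signal must lose a power of $\log n$ over the ball [5, Th. 1].

We treat the sparse case in the density model and find that neither statement carries over.

**Hypothesis (H).** $\quad1\le r<2,\qquad 1\le q\le\infty,\qquad \alpha>0,\qquad \alpha\ne\min(\gamma,1/6).$

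These parameters fall into three zones, on which we define a rate $\rho_n$.

| Zone | Conditions | $\rho_n$ |
|---|---|---|
| I | $\alpha>1/6$ and $4\alpha+2\gamma\ge1$ | $n^{-1/2}$ |
| II | $\alpha>\gamma$ and $4\alpha+2\gamma<1$ | $\big(n^{\alpha}(\log n)^{\gamma}\big)^{-4/(1+4\alpha-2\gamma)}$ |
| III | $\alpha<\min(\gamma,1/6)$ | $n^{-4\alpha/(1+2\alpha)}$ |

**Theorem 1.** *The estimator $\hat\theta_n$ defined below does not depend on $s,r,q,R$. For every ball satisfying (H),*

$$\limsup_{n\to\infty}\ \rho_n^{-1}\,\mathcal R_n(\hat\theta_n,\mathcal P)<\infty .$$

For the lower bounds, fix a $C^\infty$ density $p_0$ with support in $[-1,2]^d$, equal on $[0,1]^d$ to its maximum $m_0$. Let $R_0$ be its norm in $B^s_{r,q}$.

**Theorem 2.** *Assume (H) and $R>R_0$. There is $c>0$ such that, for $n$ large and every estimator $\tilde\theta$,*

$$\sup_{p\in\mathcal P}P\big(|\tilde\theta-\theta(p)|\ge c\rho_n\big)\ge1/4 .$$

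*This remains true if the supremum is restricted to densities supported in $[-1,2]^d$.*

Thus, under these assumptions, $\rho_n$ is the minimax rate and adaptation costs only a constant factor. Two further results complete the picture.

**Proposition 1.** *Let $1\le r<2$, $0<\alpha<1/4$ and $R>R_0$. There is $c>0$ such that, for $n$ large and every symmetric, locally square integrable kernel $F$, the estimator $\frac1{n(n-1)}\sum_{i\ne j}F(\xi_i,\xi_j)$ has risk at least $c\,n^{-4\alpha/(1+4\alpha)}$ on $\mathcal P$.*

**Proposition 2.** *In zone II there is $\eta>0$ such that $p=p_0$ can be tested against $\{p\in\mathcal P:|\theta(p)-\theta(p_0)|\ge n^{-\eta}\rho_n\}$ with both maximal error probabilities tending to $0$.*

The following points are taken up in the *Discussion*.

**Remark 1:** In zones II and III, $\rho_n$ is slower than (CL) by a power of $n$. It is faster, by a power of $n$, than the bound of Proposition 1.

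**Remark 2:** The logarithm in zone II is a gain. It comes from cells containing up to about $\log n$ observations.

**Remark 3:** The absence of a penalty in zone II is tied to Proposition 2.

**The estimator.** Let $(\psi_{\ell,k})_{\ell\ge0}$ be a tensor product Daubechies basis of class $C^d$, the father wavelets being counted in level $0$. The function $\psi_{\ell,k}$ is supported in a cube $I_{\ell,k}$ whose side is a fixed multiple of $2^{-\ell}$. We write $c_{\ell,k}=\int p\,\psi_{\ell,k}$, and we omit the index $\ell$ when it is fixed.

Suppose first that we observe a Poisson process $\Xi$ with intensity $np$. Let $N_k$ be the number of its points in $I_{\ell,k}$, and let $S_k=EN_k$. For a weight $v:\{0,1,2,\dots\}\to\mathbb R$, set

$$U_\ell(v)=\frac1{n^2}\sum_{k:\,N_k\ge2} v(N_k-2)\sum_{x\ne y\in\Xi}\psi_{\ell,k}(x)\psi_{\ell,k}(y).\tag{1}$$

The weight $v=1$ gives the Poisson version of the statistic studied in [3]. For bounded $v$, Mecke's formula [11] gives

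$$EU_\ell(v)=\sum_kc_{\ell,k}^2\,\tilde v(S_k),\qquad\text{where}\quad \tilde v(S)=e^{-S}\sum_{m\ge0} v(m)\frac{S^m}{m!}.\tag{2}$$

To level $\ell$ we attach

$$h=2^{-d\ell},\qquad \lambda=nh,\qquad \nu=\frac1{n\sqrt h}=(n\lambda)^{-1/2}.$$

The level is *dense* if $\lambda>1$. It is *sparse* if $\lambda\le1$ and $\nu\le\exp(-(\log n)^{2/3})$. Finer levels are discarded. At a sparse level, define $\omega\in(0,1/2]$ by $\nu=n^{-\omega}$, and set

$$\zeta=\lambda^{\omega/8},\qquad T=1+\tfrac1{24}\log(1/\zeta),\qquad \varepsilon=\zeta\nu .$$

Let $\Phi$ be the entire function $\Phi(z)=(\sin\sqrt z)^2/z$. We define four weights through their transforms:

$$\begin{aligned}
\tilde v_A(S)&=1-e^{-S}(1+S),&\qquad \tilde v_G(S)&=e^{-S}\big(1+S-\Phi(TS)\big),\\
\tilde v_B(S)&=e^{-S}\Phi(TS),& \tilde v_W(S)&=e^{-S}\Phi(TS)\big(1-\Phi(TS)\big).
\end{aligned}$$

Thus $v_A(m)=1_{m\ge2}$, $v_A+v_G+v_B=1$ and $v_G(0)=v_W(0)=0$. Let $\hat A,\hat G,\hat B,\hat W$ be the corresponding statistics (1), and $A,G,B,W$ their means, which are nonnegative. The estimator is

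$$\hat\theta_n=\sum_{\ell\text{ dense}}U_\ell(1)+\sum_{\ell\text{ sparse}}\Big(\hat A_\ell+\hat G_\ell\,1_{|\hat G_\ell|>\varepsilon_\ell}+\hat B_\ell\,1_{|\hat B_\ell|>\hat\tau_\ell}\Big),\qquad
\hat\tau=\nu\log\Big(e+\frac{\nu}{\max(\hat W,\varepsilon)}\Big).\tag{3}$$

Given an $n$-sample, draw an independent Poisson variable $\mathsf N$ with mean $n/2$. If $\mathsf N\le n$, apply (3), with $n/2$ in place of $n$, to the first $\mathsf N$ observations. Otherwise return $0$. Finally, average over $\mathsf N$.

## 2. Discussion

**a) Comparison of the exponents.**

*Proof of Remark 1.* Write each exponent as $x/(1+x)$. Proposition 1 corresponds to $x=4\alpha$, and (CL) to $x=\min(1,4\alpha+2\gamma)$.

In zone II we have $x=4\alpha/(1-2\gamma)$. This lies strictly between the two, because
$$(4\alpha+2\gamma)(1-2\gamma)-4\alpha=2\gamma(1-4\alpha-2\gamma)>0.$$
In zone III we have $x=4\alpha/(1-2\alpha)$, and $4\alpha<x<6\alpha<\min(1,4\alpha+2\gamma)$. □

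For example, take $d=1$, $r=5/3$ and $s=1/4$. U-statistics of order 2 cannot beat $n^{-3/8}$, and white noise predicts $n^{-4/9}$. The minimax rate is $n^{-3/7}(\log n)^{-2/7}$.

**b) About zone II.** This paragraph is informal and is not used in the proofs.

b1) At a sparse level, pairs of observations measure $\sum_kc_{\ell,k}^2$ with an error of order $\nu$. Add to a smooth density bumps of volume $h$, each carrying $\mu$ observations on average. About $1/(\nu\mu^2)$ bumps change $\theta$ by $\nu$. Since $r<2$, this costs less Besov norm when $\mu$ is larger.

In white noise, a bump is seen individually once $\mu$ is well above $\sqrt\lambda$. In a sample, a bump with $\sqrt\lambda\ll\mu\ll1$ usually receives no observation. Such bumps are seen only collectively, through cells with three or more points, which give information on $\sum\mu_i^j$ for $j\ge3$. Extrapolating back to $j=2$ is possible down to $\mu\approx1/\log n$. The statistic $\hat G$ performs this extrapolation, and Theorem 2 shows that one cannot go further.

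b2) The penalty for adaptation usually arises because a threshold of order $\nu$ is crossed too often by noise when $p$ is smooth. Here the least favourable densities produce many triples, although the triples do not determine $\theta$. The statistic $\hat W$ detects them with an error much smaller than $\nu$. The threshold $\hat\tau$ comes down to order $\nu$ only when they are present. In white noise, by contrast, testing and estimation have the same rate when $4\alpha+2\gamma<1$ [4, Sect. 5].

**c) Earlier work.**

The closest results in the density model are those of Goldenshluger and Lepski [9] and of Cleanthous, Georgiadis and Lepski [6]. They allow $r<2$, but measure the error on $\|p\|_2$ instead of its square. The two losses are not comparable on their classes, where $\|p\|_2$ can be arbitrarily small. In [6] the densities are bounded, and adaptation does cost a logarithm. A fixed bound on $\|p\|_\infty$ changes our problem too, since by interpolation it places the class inside a ball of $B^{rs/2}_{2,\infty}$.

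Two ideas are borrowed. Pairing polynomial approximation with priors that have matching moments is the method of Lepski, Nemirovski and Spokoiny [15] for nonsmooth functionals, used for Poisson counts by Wu and Yang [19] among others. The weights $v_G$ and $v_B$ are variants of the Good–Toulmin weights [10], damped in the manner of Orlitsky, Suresh and Wu [18]. In the present problem the functional is quadratic, and the priors match all moments up to order about $\log n$ *except the second*.

**d) What is left open.**

At the excluded value $\alpha=\min(\gamma,1/6)$, with $R>R_0$, the minimax risk is $n^{-4\alpha/(1+2\alpha)+o(1)}$. Indeed, Theorem 1 applies to every slightly smaller $s$, and the lower bound given below for zone III holds for all $\alpha>0$. We do not determine the lower order factor there. The constants in Theorem 1 depend on the ball, and no uniformity is claimed near $r=2$ or near the boundaries of the zones.

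## 3. Proofs

The letters $C,c$ denote positive constants that do not depend on $n$, $\ell$ or $p\in\mathcal P$. The integer $n$ is large. For a random variable $X$, we write $\|X\|_u=(E|X|^u)^{1/u}$.

### 1: Reductions

If $\alpha>1/4$, the ball is contained in a ball with the same $r$ and with $\alpha=1/4$, which belongs to zone I. For the upper bounds we may therefore assume $\alpha\le1/4$, so that $s<d$. The wavelet characterisation of Besov spaces [16] gives

$$\Big(\sum_kc_{\ell,k}^2\Big)^{1/2}\le\Big(\sum_k|c_{\ell,k}|^r\Big)^{1/r}\le Ch^\alpha .\tag{4}$$

This is the only property of $\mathcal P$ that we use for the upper bounds. It persists when $r$ increases with $\alpha$ fixed. In zone I we may thus also assume $\gamma\le1/6<\alpha$.

By (4), $\theta\le C$. By Jensen's inequality, the passage to the $n$-sample adds at most $\theta^2P(\mathsf N>n)\le Ce^{-cn}$ to the squared risk. So we work with the Poisson process.

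Set $g_k=\sqrt h\,\psi_{\ell,k}$ and $t_k=n\int g_kp=c_{\ell,k}/\nu$. Then $|g_k|\le C$, $|t_k|\le CS_k$, and

$$U_\ell(v)=\nu^2\sum_kY_k,\qquad Y_k=v(N_k-2)\sum_{x\ne y}g_k(x)g_k(y),$$

with $Y_k=0$ if $N_k<2$. The indices of a level split into a bounded number of classes, within each of which the cubes are disjoint and the $Y_k$ are independent. In particular,

$$\operatorname{Var}U_\ell(v)\le C\nu^4\sum_k\operatorname{Var}Y_k .$$

### 2: Bounds for the mean numbers of visits

For $2\le u\le\infty$, let $M_u=h^{1/u}\|(S_k/\lambda)_k\|_{\ell_u}$. For finite $u$,

$$\nu^4\sum_kS_k^u=\nu^2\lambda^{u-2}M_u^u=n^{-1}\lambda^{u-3}M_u^u .\tag{5}$$

**Lemma 1.** *Let $u_0=2/(1-2\alpha)$. Then $M_u\le C$ if $2\le u<u_0$, and $M_u\le Ch^{\alpha+1/u-1/2}$ if $u_0<u\le\infty$. The constants may depend on $u$.*

*Proof.* For a function $f$, put $[f]_u=h^{1/u}\|(h^{-1}\int_{I_{\ell,k}}|f|)_k\|_{\ell_u}$, so that $M_u=[p]_u$. Hölder's inequality and the bounded overlap of the cubes give $[f]_u\le C\|f\|_u$. We also have
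$$[f]_u\le h^{1/u-1/2}[f]_2\le Ch^{1/u-1/2}\|f\|_2 .$$

Let $f_j=\sum_kc_{j,k}\psi_{j,k}$. By (4), $\|f_j\|_u\le Ch_j^{\alpha+1/u-1/2}$. Apply the first bound to $\sum_{j\le\ell}f_j$ and the second to $\sum_{j>\ell}f_j$. This gives $M_u\le C\sum_{j\le\ell}h_j^{\alpha+1/u-1/2}$, which is a geometric sum. □

### 3: Bounds for the unthresholded terms

Let $\sigma_n=\max(n^{-1/2},n^{-4\alpha/(1+2\alpha)})$.

**Lemma 2.** *If $\alpha\ne1/6$, then*

$$\sum_{\ell\text{ dense}}(\operatorname{Var}U_\ell(1))^{1/2}+\sum_{\ell\text{ sparse}}(\operatorname{Var}\hat A_\ell)^{1/2}\le C\sigma_n .$$

*Proof.* For the weight $1_{m\le1}$, we have $EY_k^2\le CP(N_k\ge2)\le CS_k^2$. By (5) and Lemma 1, the corresponding statistic has variance at most $C\nu^2$. Since $\sum_{\text{dense}}\nu\le Cn^{-1/2}$, it suffices to treat $\hat A=U_\ell(1_{m\ge2})$ at all levels.

For the weight $1$, with $w_k=n\int g_k^2p\le CS_k$, we have $\operatorname{Var}Y_k=4t_k^2w_k+2w_k^2$. Hence, for the weight $1_{m\ge2}$,
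$$\operatorname{Var}Y_k\le C(t_k^2S_k+S_k^2).$$
If $S_k\le1$, we also have $EY_k^2\le CE(N_k^41_{N_k\ge4})\le CS_k^4$. Since $|t_k|\le CS_k$, it follows that for all $k$ and all $u\in[2,4]$,

$$\operatorname{Var}Y_k\le C(t_k^2S_k+S_k^u)\qquad\text{and}\qquad \operatorname{Var}Y_k\le C\min(S_k^3,S_k^4).\tag{6}$$

*First case: $\alpha>1/6$*, so that $3<u_0\le4$. By (4) and Lemma 1,
$$\nu^4\sum_kt_k^2S_k\le Cn^{-1}M_\infty h^{2\alpha}\le Cn^{-1}h^{3\alpha-1/2}.$$
The first bound in (6) then gives $\operatorname{Var}\hat A\le Cn^{-1}(h^{3\alpha-1/2}+\lambda^{u-3})$ for $2\le u<u_0$. Take $u=2$ when $\lambda>1$, and a fixed $u\in(3,u_0)$ when $\lambda\le1$. The square roots sum to at most $Cn^{-1/2}$.

*Second case: $\alpha<1/6$*, so that $u_0<3$. The second bound in (6) gives $\operatorname{Var}\hat A\le C\min(n^{-1}h^{3\alpha-1/2},h^{4\alpha})$. The first term increases geometrically with $\ell$, and the second decreases geometrically. They are equal when $nh^{1/2+\alpha}=1$, with common value $\sigma_n^2$. □

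### 4: Bounds for the means

At a sparse level, set

$$\bar b=\nu^{2-r}h^{r\alpha}=n^{r-2}h^{r(\alpha-\gamma)},\qquad b=T^{r-2}\,\bar b,\qquad \vartheta=\frac{2-r}{3-r}>0 .$$

**Lemma 3.** *We have*

$$G+B\le C\min(\bar b,h^{2\alpha}),\qquad W\le B\le Cb,\qquad B\le Cb^{1-\vartheta}W^{\vartheta}.$$

*Proof.* We have $c_{\ell,k}^2\le C|c_{\ell,k}|^r(\nu S_k)^{2-r}$. Hence, by (4), for every function $\varphi\ge0$,

$$\sum_kc_{\ell,k}^2\,\varphi(S_k)\le C\,\bar b\,\sup_{S\geq 0}S^{2-r}\varphi(S).\tag{7}$$

Taking $\varphi(S)=e^{-S}(1+S)\le1$, and using (4) again, gives the first assertion. The second follows from (7) and $0\le\Phi(z)\le\min(1,1/z)$.

For the third, let $0<z\le1$. By (7), the cubes with $TS_k\le z$ contribute at most $Cz^{2-r}b$ to $B$. On the other cubes $1-\Phi(TS_k)\ge cz$, so they contribute at most $CW/z$. Since $W\le Cb$, we may take $z$ to be a small constant multiple of $(W/b)^{1/(3-r)}$, or let $z\to0$ if $W=0$. □

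The last inequality says that $B$ cannot be close to its worst case value $b$ unless $W$ is too. It has no analogue for $r=2$.

### 5: Deviations and thresholding

We record three facts about sparse levels:

$$\nu\le\zeta^8\le1,\qquad |T_{\ell+1}-T_\ell|\le C,\qquad \nu\,e^{-a\log^2\zeta}\le C_a\,n^{-1/2}\lambda\quad\text{for each }a>0.\tag{8}$$

The first holds because $\lambda=n^{2\omega-1}\in[1/n,1]$. The second holds because $\log(1/\zeta)=\frac18\omega(1-2\omega)\log n$ and $\omega$ varies by $d\log2/(2\log n)$ from one level to the next.

For the third, put $x=\log(1/\lambda)$. If $\omega\ge1/4$, then $\log(1/\zeta)\ge x/32$. Otherwise $x\ge\frac12\log n$, so $\omega\ge(\log n)^{-1/3}\ge(2x)^{-1/3}$ and $\log(1/\zeta)\ge x^{2/3}/11$. In both cases $a\log^2\zeta\ge\frac32x-C_a$. It remains to note that $\nu=n^{-1/2}e^{x/2}$.

The following deviation inequality is proved in Appendix 1. It needs no bound on $\|p\|_\infty$.

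**Lemma 4.** *At every sparse level, $\hat G$ and $\hat B$ have standard deviation at most $C\nu/\zeta$. If moreover $\omega\le5\alpha$, then for all $x>0$,*

$$P(|\hat G-G|>x\nu\zeta^2)+P(|\hat W-W|>x\nu\zeta^2)\le Ce^{-cx},$$
$$P(|\hat B-B|>x\nu)\le C\exp\big(-c\min(x^2,x/\zeta)\big).$$

Now let

$$\Delta_\ell=\big\|\hat G1_{|\hat G|>\varepsilon}-G\big\|_2+\big\|\hat B1_{|\hat B|>\hat\tau}-B\big\|_2,$$
$$e_\ell=\min(G,\varepsilon)+\min(W,\nu)+\min\big(B,\ \nu\log(e+\nu/W)\big),$$

with the convention $\nu/0=\infty$.

**Lemma 5.** *At a sparse level, $\Delta_\ell\le C(e_\ell+n^{-1/2}\lambda)$ if $\omega\le5\alpha$, and $\Delta_\ell\le Cn^{-35\alpha/8}$ otherwise.*

*Proof.* For real numbers $y\ge0$, $X$ and $\tau>0$, the error of hard thresholding satisfies the classical bounds

$$\big|(y+X)1_{|y+X|>\tau}-y\big|\le\min\Big(|X|+\tau,\ \ \tfrac32\min(y,\tau)+3|X|1_{|X|>\tau/2}\Big).\tag{9}$$

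The first is immediate, and it implies the second when $|X|>\tau/2$. When $|X|\le\tau/2$, either the value is kept, in which case $y>\tau/2\ge|X|$, or it is removed, in which case $y\le3\tau/2$.

Note that $\hat\tau\le\nu\log(e+1/\zeta)\le2\nu/\zeta$. If $\omega>5\alpha$, the first bound in (9), Lemma 4 and (8) give $\Delta_\ell\le C\nu/\zeta\le C\nu^{7/8}\le Cn^{-35\alpha/8}$.

Assume now $\omega\le5\alpha$. By (9), Lemma 4 and the Cauchy–Schwarz inequality, the term in $\hat G$ is at most $\frac32\min(G,\varepsilon)+C\nu e^{-c/\zeta}$. By (8), $\nu e^{-c/\zeta}\le Cn^{-1/2}\lambda$.

For the term in $\hat B$, let $X=\hat B-B$, so that $\|X\|_4\le C\nu$. Let
$$\Omega=\{|\hat W-W|\le\varepsilon/2\},\qquad \tau=\nu\log\big(e+\nu/\max(W,\varepsilon)\big).$$
We have $P(\Omega^c)\le Ce^{-c/\zeta}$. So $\Omega^c$ contributes at most $C\nu\zeta^{-1}e^{-c/\zeta}\le Cn^{-1/2}\lambda$.

On $\Omega$, the quantities $\max(\hat W,\varepsilon)$ and $\max(W,\varepsilon)$ are within a factor 2 of each other. Hence $\tau/2\le\hat\tau\le2\tau$, and by (9) the error is at most $3\min(B,\tau)+3|X|1_{|X|>\tau/4}$. The first term is at most $3e_\ell$. Since $\tau/\nu\le2/\zeta$, Lemma 4 gives

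$$\big\|X1_{|X|>\tau/4}\big\|_2\le C\nu\exp(-c\tau^2/\nu^2).$$

If $W\ge\varepsilon$, this is at most $C\nu/(e+\nu/W)\le C\min(W,\nu)$. If $W<\varepsilon$, it is at most $C\nu e^{-c\log^2\zeta}\le Cn^{-1/2}\lambda$. □

### 6: Proof of Theorem 1

The discarded levels have $h\le n^{-2+o(1)}$. By (4), they contribute at most $n^{-4\alpha+o(1)}\le C\sigma_n$ to $\theta$. There are $O(\log n)$ sparse levels, and $\sum_{\text{sparse}}\lambda\le C$. For $\alpha\neq1/6$, Lemmas 2 and 5 therefore give

$$\|\hat\theta_n-\theta\|_2\le C\sigma_n+C\sum_{\ell\text{ sparse}}e_\ell .\tag{10}$$

In zones I and III, $\sigma_n=\rho_n$. In zone II, $\sigma_n\le n^{-c}\rho_n$. If $\alpha=1/6$, which under (H) happens only in zone II, we use (10) with a slightly smaller $\alpha$. This is allowed by (4), it does not change the $e_\ell$, and it preserves $\sigma_n\le n^{-c}\rho_n$.

It remains to bound $\sum e_\ell$. Note that $e_\ell\le2(G+B)$.

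*Zone I.* By Lemma 3, $e_\ell\le C\bar b=Cn^{-r(\alpha+\gamma)}\lambda^{r(\alpha-\gamma)}$. We have arranged that $\alpha>\gamma$. The condition $4\alpha+2\gamma\ge1$ is equivalent to $r(\alpha+\gamma)\ge1/2$. So the sum is at most $Cn^{-1/2}$.

*Zone III.* Here $e_\ell\le C\min(\bar b,h^{2\alpha})$. Since $\alpha<\gamma$, the first term increases geometrically with $\ell$, while the second decreases geometrically. Both equal $\rho_n$ when $nh^{1/2+\alpha}=1$. So the sum is at most $C\rho_n$.

*Zone II.* Let $\beta=4\alpha/(1+4\alpha-2\gamma)$, so that $0<\beta<\min(1/2,4\alpha)$. Let $h_*=(n\rho_n)^{-2}$. Using $2r\gamma=2-r$, the definition of $\rho_n$ can be rewritten as

$$\rho_n=(\log n)^{r-2}\rho_n^{\,2-r}h_*^{\,r\alpha}.\tag{11}$$

Choose $\ell_*$ with $h_{\ell_*}\asymp h_*$. Then $\omega_{\ell_*}\to\beta$, hence $T_{\ell_*}\asymp\log n$. By (11),
$$\nu_{\ell_*}\asymp b_{\ell_*}\asymp\rho_n .$$

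Write $j=|\ell-\ell_*|$ and $c_0=\beta(1-2\beta)/16$. We have $\zeta_{\ell_*}=n^{-2c_0+o(1)}$. So, for every small enough $\delta>0$, the levels with $j\le\delta\log n$ are sparse and satisfy

$$\omega\le5\alpha,\qquad \lambda\le n^{-c},\qquad\varepsilon_\ell\le n^{-c_0}\rho_n .\tag{12}$$

We claim that, at all sparse levels,

$$e_\ell\le C\,2^{-cj}\rho_n .\tag{13}$$

By (8) and $T_\ell\geq1$, we have $T_{\ell_*}/T_\ell\le1+Cj$.

Let $\ell\ge\ell_*$. Then
$$W\le B\le Cb_\ell\le C(1+j)2^{-jdr(\alpha-\gamma)}\rho_n ,$$
which handles the last two terms of $e_\ell$. For the first term, use (12) if $j\le\delta\log n$. If $j>\delta\log n$, use
$$G\le C\bar b_\ell\le C(\log n)2^{-jdr(\alpha-\gamma)}\rho_n\le Cj\,2^{-jdr(\alpha-\gamma)}\rho_n .$$

Let $\ell<\ell_*$. The first two terms of $e_\ell$ are at most $\nu_\ell\le C2^{-dj/2}\rho_n$. Since $r(\alpha-\gamma)<1/2$, we also have $b_\ell\le C2^{dj}\rho_n$. Put $D=2d/\vartheta$.

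- If $W\ge2^{-Dj}\rho_n$, then $\nu\log(e+\nu/W)\le C(1+j)2^{-dj/2}\rho_n$.
- If $W<2^{-Dj}\rho_n$, the last inequality of Lemma 3 gives $B\le C2^{dj-D\vartheta j}\rho_n=C2^{-dj}\rho_n$.

This proves (13), and Theorem 1 follows from (10). □

### 7: Proof of Proposition 2

As before, it suffices to treat the Poisson process. Let $J$ be the set of levels with $|\ell-\ell_*|\le\delta\log n$, where $\delta$ satisfies (12) and $d\delta\le c_0\vartheta/2$. Reject $p_0$ if

$$\hat W_\ell>2\varepsilon_\ell\ \text{ for some }\ell\in J,\qquad\text{or}\qquad|\hat\theta_n-\theta(p_0)|>n^{-\eta}\rho_n/2 .$$

By Lemma 4 and (12), with probability tending to 1 uniformly, $|\hat W_\ell-W_\ell|\le\varepsilon_\ell/2$ for all $\ell\in J$.

The density $p_0$ satisfies (4) with $\alpha=1/4$. Under $p_0$ we thus have $W_\ell\le Ch^{1/2}=C\nu\lambda=o(\varepsilon_\ell)$ on $J$, and $\|\hat\theta_n-\theta\|_2\le Cn^{-1/2}$. For small $\eta$, the probability of rejection tends to 0.

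Let $p$ be an alternative. If $W_\ell>3\varepsilon_\ell$ for some $\ell\in J$, the first criterion rejects with probability tending to 1. Otherwise, Lemma 3 and (12) give, on $J$,
$$e_\ell\le C(\varepsilon_\ell+b_\ell^{1-\vartheta}\varepsilon_\ell^\vartheta)\le Cn^{-c_0\vartheta/2}\rho_n .$$
Outside $J$ we use (13). Then (10) yields $\|\hat\theta_n-\theta(p)\|_2\le Cn^{-2\eta}\rho_n$ for small $\eta$. So the second criterion rejects with probability tending to 1. □

### 8: Proof of Theorem 2

Let $\chi$ be a $C^\infty$ density supported in $(0,1)^d$, and let $\kappa=\int\chi^2$. Divide $[0,1]^d$ into $1/h$ cubes of volume $h$. Let $\chi_i$ be the density $\chi$ rescaled to the $i$-th cube, so that $\int\chi_i^2=\kappa/h$.

The supports are disjoint, so the norm of $\sum a_i\chi_i$ in the Sobolev space $W_r^m$ is at most $Ch^{1/r-1-m/d}\|a\|_{\ell_r}$. Interpolating between $m=0$ and an integer $m>s$, we get

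$$\Big\|\sum_ia_i\chi_i\Big\|_{B^s_{r,q}}\le Ch^{-1/2-\alpha}\|a\|_{\ell_r}.\tag{14}$$

**a) Zones I and III.** Compare $p_0$ with $p_1=(1-a)p_0+a\chi_1$. We have
$$\theta(p_1)-\theta(p_0)=2a\big(m_0-\theta(p_0)\big)+a^2\|\chi_1-p_0\|_2^2,\qquad\text{with } m_0>\theta(p_0).$$

In zone I, take $h=1$ and $a=c/\sqrt n$ with $c$ small. The chi-square divergence for one observation is at most $Ca^2$. In zone III, take $a=1/(2n)$, and take $h$ of the order of a large multiple of $n^{-2/(1+2\alpha)}$.

In both cases $p_1\in\mathcal P$ by (14), and $\theta(p_1)-\theta(p_0)\ge c\rho_n$. The two samples are at total variation distance at most $1/2$. The two-point argument concludes.

**b) Zone II: the priors.** The next lemma is proved in Appendix 2.

**Lemma 6.** *For every integer $K\ge1$, there is a finitely supported signed measure $\sigma$ on $[1/4,K^2]$ such that*

$$\int y^j\,d\sigma=1_{j=2}\quad(1\le j\le K+2),\qquad\int y^u\,d|\sigma|\le C\quad(0\le u\le2),$$

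*where $C$ is an absolute constant.*

Take $h\asymp h_*$, and set $\nu=1/(n\sqrt h)$, $K=\lceil3\log n\rceil$ and $T=20K$. Both $\nu$ and $nh$ are at most $n^{-c}$. By (11),

$$\rho_n\asymp\nu\asymp T^{r-2}\nu^{2-r}h^{r\alpha}.\tag{15}$$

Let $a>0$ be a small constant, on which the constants $C$ below do not depend. Let $w=aT^2h/\nu$, which tends to 0. Let $\pi_\pm$ be the image of $w\sigma^\pm$ under $y\mapsto y/T$, completed to a probability by an atom at $0$. These laws are carried by $[0,K/20]$, and each gives mass at least $1/2$ to $0$. Moreover,

$$\int\mu^j\,d(\pi_+-\pi_-)=\frac{ah}{\nu}1_{j=2}\quad(0\le j\le K),\qquad \int\mu^u\,d\pi_\pm\le C\,\frac{ah}{\nu}\,T^{2-u}\quad(1\le u\le2).\tag{16}$$

Draw the $\mu_i$ independently, all from $\pi_+$ or all from $\pi_-$. Set

$$f=p_0+\frac1{2n}\sum_i\mu_i\chi_i,\qquad p=f\Big/\!\int f,\qquad\Sigma_u=\sum_i\mu_i^u .$$

**c) The priors are mostly carried by the ball.** By (14), (16) and (15),

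$$E\|f-p_0\|_{B^s_{r,q}}^r\le C\nu^rh^{-r\alpha}E\Sigma_r\le Ca\,\nu^{r-1}h^{-r\alpha}T^{2-r}\le Ca .$$

Also $\int f\ge1$. For $a$ small, Markov's inequality shows that $p\in\mathcal P$ with probability at least $0.9$ under each prior.

**d) The priors separate $\theta$.** We have

$$\theta(f)=\theta(p_0)+\frac{m_0\Sigma_1}n+\frac\kappa4\nu^2\Sigma_2,\qquad\int f=1+\frac{\Sigma_1}{2n}.$$

By (16),

- $E\Sigma_1/n\le CT/(n\nu)=CT(nh)\nu=o(\nu)$;
- $E\Sigma_2\le C/\nu$ and $\operatorname{Var}\Sigma_2\le K^2E\Sigma_2=o(\nu^{-2})$;
- $E_+\Sigma_2-E_-\Sigma_2=a/\nu$.

Hence $\theta(p)=\theta_\pm+o_P(\nu)$ under the two priors, where $\theta_\pm$ are nonrandom and $\theta_+-\theta_-=a\kappa\nu/4$.

**e) The priors cannot be distinguished.** Suppose we observe a Poisson process with intensity $2nf$. Under either prior, its restrictions to the small cubes are independent. Its restriction to the complement of $[0,1]^d$ is independent of them and does not depend on the prior.

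Fix one cube. Let $P_\mu$ be the law on it of the process with intensity $2nm_0+\mu\chi_i$, and let $P_\pm=\int P_\mu\,d\pi_\pm(\mu)$. Let $Q_0$ be the law of the empty configuration, and $Q_1$ the law of a single point with density $\chi_i$. With $*$ denoting the convolution associated with superposition,

$$P_\mu=\sum_{j\ge0}\frac{\mu^j}{j!}\,P_0*(Q_1-Q_0)^{*j}.$$

The term of index $j$ has variation norm at most $(2\mu)^j/j!$. For $\mu\le K/20$, the terms with $j>K$ therefore have total norm at most $\sum_{j>K}(e/10)^j\le n^{-3}$.

The likelihood ratio $L_\mu=dP_\mu/dP_0$ satisfies

$$L_\mu=e^{-\mu}\prod_x\Big(1+\frac{\mu\chi_i(x)}{2nm_0}\Big),\qquad E_0L_\mu L_{\mu'}=\exp\Big(\frac{\kappa\mu\mu'}{2m_0nh}\Big).$$

So $P_0*(Q_1-Q_0)^{*2}$ has density $g=\partial_\mu^2L_\mu|_{\mu=0}$ with respect to $P_0$, and $E_0g^2=2(\kappa/(2m_0nh))^2$.

Let $q_\pm=dP_\pm/dP_0$, and let $q=q_++q_-$. The atoms at $0$ give $q\ge1$. By (16),

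$$z:=q_+-q_-=z_1+z_2,\qquad z_1=\frac{ah}{2\nu}\,g,\qquad E_0z_1^2\le Ca^2h,\qquad E_0|z_2|\le2n^{-3}.$$

Since $|z|\le q$, we have $z^2=zz_1+zz_2\le\frac12z^2+\frac12z_1^2+q|z_2|$. Consequently

$$E_0(\sqrt{q_+}-\sqrt{q_-})^2\le E_0(z^2/q)\le E_0z_1^2+2E_0|z_2|\le Ca^2h+4n^{-3}.$$

The squared Hellinger distance is subadditive over the $1/h\le n^2$ cubes. For $a$ small and $n$ large, the two mixtures are thus at total variation distance at most $0.1$.

**f) Conclusion.** With probability tending to 1, the process has at least $n$ points. On this event, given $f$, any $n$ of them chosen at random without replacement form a sample from $p$. Apply $\tilde\theta$ to this sample, and decide in favour of the nearer of $\theta_+$ and $\theta_-$.

By c) and d), each error probability is at most
$$\sup_{p\in\mathcal P}P\big(|\tilde\theta-\theta(p)|\ge a\kappa\nu/16\big)+0.1+o(1).$$
By e), their sum is at least $0.9$. So the supremum is at least $1/4$ for $n$ large, and $\nu\asymp\rho_n$. All the densities used are supported in $[-1,2]^d$. □

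### 9: Proof of Proposition 1

This adapts to densities the convex hull argument of [4]. Take $h\asymp n^{-2/(1+4\alpha)}$ and $a=ch^{1/2+\alpha}$, with $c$ small. By (14), the densities $p_i=(1-a)p_0+a\chi_i$ belong to $\mathcal P$, and so does their average $\bar p$. Put

$$\bar\chi=h\sum_i\chi_i,\qquad\Gamma=h\sum_i(\chi_i-\bar\chi)\otimes(\chi_i-\bar\chi).$$

As an operator, $0\le\Gamma\le h\sum_i\chi_i\otimes\chi_i$. The latter has $1/h$ nonzero eigenvalues, all equal to $\kappa$. Hence $\|\Gamma\|_{L^2}\le\kappa h^{-1/2}$. Also $\operatorname{tr}\Gamma=\kappa(1/h-1)$.

Let $\mathcal R$ be the risk of the U-statistic. Its average bias at the $p_i$, minus its bias at $\bar p$, equals $a^2(\langle F,\Gamma\rangle-\operatorname{tr}\Gamma)$. This is at most $2\mathcal R$ in absolute value.

Since $\Gamma$ has zero marginals, we may replace $F$ in $\langle F,\Gamma\rangle$ by its canonical (second Hoeffding) projection $\pi_2F$ under $p_0$. Hoeffding's variance formula at $p_0$ gives $\|\pi_2F\|_{L^2([0,1]^{2d})}\le Cn\mathcal R$. Therefore

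$$a^2\kappa(1/h-1)\le\big(2+Ca^2nh^{-1/2}\big)\mathcal R\le C\mathcal R .$$

The left side is of order $h^{2\alpha}\asymp n^{-4\alpha/(1+4\alpha)}$. □

## Appendix 1: Proof of Lemma 4

### 1: Size of the weights

The coefficient of $z^m$ in $\Phi$ is $(-1)^m\,2\cdot4^m/(2m+2)!$. In absolute value, it is at most the corresponding coefficient $4^m/(2m)!$ of $\cosh2\sqrt z$. The coefficients of $\Phi^2$ are therefore dominated by those of $\cosh^22\sqrt z$, which are at most $16^m/(2m)!$.

By (2), $v_B(m)$ and $v_W(m)$ are $m!\,T^m$ times the coefficients of $\Phi$ and of $\Phi-\Phi^2$. Since $(2m)!\ge2^m(m!)^2$, both are bounded in absolute value by $2(8T)^m/m!$. Now use $(m+2)^2\le4\cdot3^m$ and $v_G=1_{m\le1}-v_B$. For each of the three weights,

$$\sup_m\,(m+2)^2|v(m)|\le Ce^{24T}\le C/\zeta .$$

It follows that $|Y_k|\le C/\zeta$. By (8), the summands $\nu^2Y_k$ are bounded by $C\nu\zeta^7$.

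### 2: Variances

We have $P(N_k\ge j)\le\min(1,S_k^j)$. Since $Y_k=0$ unless $N_k\ge2$, (5) and Lemma 1 give $\nu^4\sum_kEY_k^2\le C\nu^2/\zeta^2$. This proves the first assertion.

Assume $\omega\le5\alpha$, so that $\lambda^{4\alpha}\le\lambda^{3\omega/4}=\zeta^6$. The weights $v_G$ and $v_W$ vanish at $0$, so for them $Y_k=0$ unless $N_k\ge3$. Take $u=2+4\alpha$, which satisfies $u\le3$ and $u<u_0$. Then

$$\nu^4\sum_kEY_k^2\le C\zeta^{-2}\nu^4\sum_kS_k^u\le C\zeta^{-2}\nu^2\lambda^{4\alpha}\le C\nu^2\zeta^4 .$$

For $v_B=1_{m\le1}-v_G$, the same sum is consequently at most $C\nu^2$.

Apply Bernstein's inequality in each class of disjoint cubes, with these variances and the bound $C\nu\zeta^7$ on the summands. A union bound over the classes gives both deviation inequalities. □

## Appendix 2: Proof of Lemma 6

Consider the $K+2$ nodes $\mathcal Y=\{1/4,\,1/2\}\cup\{1,4,9,\dots,K^2\}$ and their Lagrange polynomials

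$$\Lambda_y(z)=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{y'-z}{y'-y}.$$

Set $\sigma(\{y\})=\Lambda_y'(0)/y$. For $1\le j\le K+2$, we have $\sum_yy^{j-1}\Lambda_y(z)=z^{j-1}$. Differentiating at $0$ gives $\int y^jd\sigma=1_{j=2}$.

Next,
$$|\Lambda_y'(0)|\le|\Lambda_y(0)|\sum_{y'\in\mathcal Y}\frac1{y'}\le8|\Lambda_y(0)|.$$
For $y=1/4$ or $y=1/2$, we have $|\Lambda_y(0)|\le2\prod_{i\ge1}(1-1/(2i^2))^{-1}<\infty$. For $y=j^2$, the other squares contribute to $|\Lambda_y(0)|$ the factor

$$\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2 .$$

The two extra nodes contribute
$$\frac{1}{8(j^2-1/4)(j^2-1/2)}\le\frac1{3j^4}.$$
Hence
$$\int y^2d|\sigma|\le8\sum_yy\,|\Lambda_y(0)|\le C+C\sum_{j\ge1}j^{-2}\le C .$$
All nodes are at least $1/4$, so $y^u\le16y^2$ on $\mathcal Y$ for $0\le u\le2$. The lemma follows. □
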